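\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Advance Notice and Command Override in Human-on-the-loop Control of Constrained Linear Systems and Grid-Interactive Buildings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much advance notice a human supervisor must give for a safety governor to follow the command almost as well as a planner with hindsight. The plant is a known, stabilizable, left-invertible, strictly proper linear system that starts at rest. Its state and input must remain in an arbitrary compact convex neighborhood of the origin. The request lies within a known tolerance $\nu$ of some safe output and is revealed $\tau$ time units ahead. For relative degree $\rho\le2$ and $\tau$ bounded away from zero, the least worst-case override among all governors is determined up to constant factors in three cases. It is $\nu$ for minimum-phase plants. It is $\nu+\tau^{k-1}e^{-\lambda\tau}$ when the slowest zero in the closed right half-plane has real part $\lambda>0$ and multiplicity $k$. It is $\nu+1/\tau$ when there is a simple imaginary zero. For minimum-phase plants with $\rho\ge3$, the order $\nu+\nu^{2/\rho}/\tau$ is always achievable, and a four-input example shows that it cannot be improved in general. Without notice, the override is at least of order $\nu^{1/\rho}$, and single-input minimum-phase plants attain this order. The results are applied to buildings under comfort consensus, where requests for leader power, comfort, and total power can have very different notice requirements.
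\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{upervised} automation divides authority between a person, who decides what the system should do, and a safety layer, which may alter that decision. Demand response (DR) is a representative case. A facility manager commits to a curtailment and may revise it, while the limits on comfort, power, and ramp rate must hold in every building.

The human-on-the-loop (HOTL) architecture of \cite{src} addresses the safety side of this problem. The manager drives one building through a governor, and the other buildings follow by consensus. The governor restricts the leader power to a fixed band and rate, and all limits are certified for every revision sequence that it admits. That work also points out that the buildings violate the observer-matching condition, and it recovers the missing state with a sliding-mode observer. It does not quantify how much of the manager's authority must be given up, or how this loss depends on the warning that precedes a revision.

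Reference governors and safety filters are usually designed to minimize the present intervention \cite{garone,hsu}. Recent work learns the cost of future interventions \cite{auten}, or combines a governor with online optimization \cite{nonhoff}. With predictions, regret decays exponentially in the prediction window for unconstrained strongly convex problems \cite{li}, and constrained extensions rely on perturbation bounds for the optimal trajectory \cite{lin22}. Averaging several plans gives a competitive ratio $1+O(1/\tau)$ for problems with switching costs \cite{lin12}. In unconstrained tracking, preview reduces the effect of right-half-plane zeros exponentially \cite{zou,middleton}. Without preview, the tracking of a noisily observed motion under the same input limits has been studied in dynamic inversion \cite{osipov} and in pursuit games \cite{rote}.

Hard constraints raise two difficulties for a sharp theory. First, a safe plan may stay on the boundary of the constraint set for a long time, so there is no spare authority to correct an error. Second, when the matching condition fails, two plans with outputs $\nu$ apart can have states that are much more than $\nu$ apart. A governor that changes plans must absorb this difference without spending a comparable safety margin.

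This paper treats both difficulties for known, stabilizable, left-invertible plants with any compact convex constraint set that contains the initial equilibrium in its interior. There are three contributions.
\begin{enumerate}
\item For a minimum-phase plant of relative degree $\rho$, any fixed positive notice gives an override $O(\nu^{\min\{1,2/\rho\}})$. This exponent is optimal over the class. Without notice, no governor improves on $\nu^{1/\rho}$.
\item Lower bounds caused by zeros are proved for every constraint set and every nonlinear governor. They match the upper bounds for right-half-plane zeros when $\rho\le2$, and for simple imaginary zeros at every $\rho$.
\item For one input, an override $O(\nu)$ is possible without notice exactly under Hautus' two conditions for a linear unknown-input observer \cite{hautus}. Sliding modes avoid the matching condition in estimation, but no governor without notice can avoid it.
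\end{enumerate}
The idea of averaging plans comes from \cite{lin12}, and the anticausal inversion of zeros from stable inversion \cite{zou}. The additional step here is to show that the margin needed for averaging depends only on an integral of the state difference. The governor without notice combines the extremal aiming used in \cite{osipov} with a differentiator of the usual optimal accuracy \cite{levant}.

Section~\ref{s:model} formulates the problem, and Section~\ref{s:design} constructs two governors. Section~\ref{s:analysis} proves the bounds. Section~\ref{s:app} applies them to buildings, and Section~\ref{s:end} concludes.

\section{Problem Statement and System Modeling}\label{s:model}
\subsection{Problem Statement}
The supervised system, including its inner control loops, is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)=0,
\end{equation}
with $u\in\mathbb R^m$ and $G(s)=C(sI-A)^{-1}B$. A trajectory $z=(x,u)$, and its input, are \emph{admissible} if $z(t)\in\Z$ for almost all $t\ge0$.

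\begin{assumption}\label{as}
The pair $(A,B)$ is stabilizable, $G$ has full column normal rank, and $\Z$ is compact and convex with the origin in its interior.
\end{assumption}

The human issues a \emph{request} $r$, which is any locally bounded measurable function. A \emph{governor with notice} $\tau\ge0$ assigns an admissible input to every request, in such a way that $u|_{[0,t]}$ depends only on $r|_{[0,t+\tau]}$. No other structure is imposed on it.

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ its essential supremum over time. A request is \emph{$\nu$-feasible} if $\|r-y^*\|\le\nu$ for the output $y^*$ of some admissible trajectory. This trajectory may be chosen with knowledge of the entire request.

\subsection{Basic Zero Structure}
A state feedback transforms $\Z$ by an invertible linear map and leaves the admissible outputs and the causality requirement unchanged. Hence $A$ is taken to be Hurwitz in the general arguments. Let $\X$ be the convex set of initial states from which the constraints can be met forever. Fix $\kappa>0$ such that both $\Z$ and $\X$ contain the ball of radius $\kappa$. Every input of sufficiently small supremum norm is admissible.

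Signals are extended by zero to $t<0$, and $D=d/dt$. Let $\mathcal S$ be the ring of proper stable real rational functions. Matrices over $\mathcal S$ act as causal operators that are bounded in the supremum norm. The Smith form over $\mathcal S$ \cite{vidya} is
\[
G=U_1\begin{bmatrix}\operatorname{diag}(d_1,\dots,d_m)\\0\end{bmatrix}U_2,
\]
where $U_1$ and $U_2$ are invertible over $\mathcal S$, and each $d_i$ divides $d_m$. After a unit is absorbed,
\begin{equation}\label{eq:d}
d_m(s)=d(s):=\pi(s)/(s+1)^{q+\rho}.
\end{equation}
Here $\rho\ge1$, and $\pi$ is a real monic polynomial of degree $q$. Its roots are the invariant zeros in the closed right half-plane, each with its largest partial multiplicity. The plant is \emph{minimum phase} if $\pi=1$. The integer $\rho$, called the \emph{relative degree}, is the largest order of a zero at infinity. The matching condition $\operatorname{rank}CB=m$ is equivalent to $\rho=1$. Set
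\[
\gamma=\min\{1,2/\rho\}.
\]

Suppose that $\pi\ne1$ has no imaginary root, where $0$ counts as imaginary. Then $\lambda>0$ denotes the least real part of its roots, $k$ the largest multiplicity among the roots with that real part, and $\psi(t)=(1+t)^{k-1}e^{-\lambda t}$. For $\pi=1$, set $\psi=0$.

\subsection{System Model in Reduced Form}
Let $L=U_2^{-1}[\operatorname{diag}(d/d_i)\ \ 0]U_1^{-1}$. Let $V$ and $Y$ be the $m$th columns of $U_2^{-1}$ and $U_1$, and let $W$ be the $m$th row of $U_2$. These matrices have entries in $\mathcal S$, and
\begin{equation}\label{eq:ids}
LG=dI,\qquad GV=dY,\qquad WV=1.
\end{equation}
A smooth scalar function $f$ that vanishes for $t\le0$ generates the input and output
\begin{equation}\label{eq:uf}
u_f=V(D+1)^{q+\rho}f,\qquad y_f=Y\pi(D)f.
\end{equation}
Conversely, set $\F u=(s+1)^{-(q+\rho)}Wu$ for an input $u$ with output $y$. Then
\begin{equation}\label{eq:F}
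\F u_f=f,\qquad \pi(D)\F u=WLy.
\end{equation}

\section{Proposed Control Framework}\label{s:design}
\subsection{Control Objective}
The \emph{override} of a request is $\|y-r\|$. The quantity to be determined is
\begin{equation}\label{eq:E}
E(\nu,\tau)=\inf_{\substack{\text{governors}\\\text{with notice }\tau}}\ \sup_{r\ \nu\text{-feasible}}\|y-r\|.
\end{equation}
The governor may be tuned to $\nu$. It must keep the system safe for all requests, but its accuracy is measured only on the $\nu$-feasible ones. The function $E$ is nonincreasing in $\tau$. A constant request of norm $\nu$ is $\nu$-feasible and $y(0)=0$, so
\begin{equation}\label{eq:trivial}
E(\nu,\tau)\ge\nu.
\end{equation}

Throughout, $0<\nu\le1$, and $\tau_0>0$ is an arbitrary fixed time. Constants depend only on the plant, $\Z$, and $\tau_0$. The notation $a\lesssim b$ means $a\le Kb$ for such a constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

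\subsection{Blending Governor Design}
Let $\tau\ge\tau_0$, and choose a block length $h\in[\tau_0/2,\tau/2]$. At time $jh$, $j\ge0$, a fixed rule selects an admissible trajectory $z_j=(x_j,u_j)$ of \eqref{eq:plant}, called a \emph{plan}, such that
\begin{equation}\label{eq:plan}
|y_j-r|\le\nu\quad\text{a.e. on }[0,jh+\tau].
\end{equation}
This is a convex feasibility problem. If it has no solution, set $z_j=z_{j-1}$ for $j\ge1$, and $z_0=0$ for $j=0$. Each plan starts from rest at time zero and need not pass through the actual state. With $z_{-1}=z_0$, define on $[jh,(j+1)h)$
\begin{equation}\label{eq:blend}
\tilde z=z_{j-1}+\frac{t-jh}{h}(z_j-z_{j-1}),\qquad u=\theta\tilde u,
\end{equation}
where $\tilde z=(\tilde x,\tilde u)$. The constant $\theta\in(0,1)$ is specified in the proof of Lemma~\ref{l:blend}.

\subsection{Relay Governor Design}
For $\tau=0$, $m=1$, and $\pi=1$, let $\delta=\nu^{1/\rho}$, $t_j=j\delta$, and $\theta=1-\eta$. The margin $\eta$ is specified in the proof of Lemma~\ref{l:relay}. The governor computes
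\begin{equation}\label{eq:relay}
\begin{gathered}
w=\frac{1}{s+1}u,\qquad \hat w=\frac{(s+1)^{\rho-1}}{(\delta s+1)^{\rho}}Lr,\\
I_j=\{v\in\mathbb R:(x(t_j),v)\in(1-\eta/2)\Z\}.
\end{gathered}
\end{equation}
Its candidate input on $[t_j,t_{j+1})$ is $\min I_j$ if $w(t_j)>\theta\hat w(t_j)$, and $\max I_j$ otherwise. If $I_j$ is empty, or if the candidate would give $x(t_{j+1})\notin\X$, an admissible continuation from $x(t_j)$ is applied for that period instead.

\section{Performance Analysis}\label{s:analysis}
Assumption~\ref{as} is in force in this section.

\subsection{Deviation Between Two Plans}
The Landau--Kolmogorov inequality on a half-line \cite{kwong} states that
\[
\|g^{(i)}\|\le K_\rho\|g\|^{1-i/\rho}\|g^{(\rho)}\|^{i/\rho},\qquad 0\le i\le\rho.
\]
A second tool applies when $\pi\ne1$ has no imaginary root. Let $\Gamma$ be its companion matrix and $e_q$ the last coordinate vector. If $\pi(D)f=g$, and $g$ and $\mathbf f=(f,\dots,f^{(q-1)})$ are bounded, then variation of constants gives
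\begin{equation}\label{eq:anti}
\mathbf f(t)=-\int_0^\infty e^{-\Gamma v}e_q\,g(t+v)\,dv,\qquad |e^{-\Gamma v}|\lesssim\psi(v).
\end{equation}

\begin{lemma}[Integrated deviation]\label{l:dev}
Let $\pi$ have no imaginary root. If the difference of two admissible trajectories satisfies $|\Delta y|\le2\nu$ on $[0,T]$, then $\zeta=(s+1)^{-1}\Delta x$ satisfies
\begin{equation}\label{eq:dev}
|\zeta(t)|\lesssim\nu^\gamma+\psi(T-t),\qquad 0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
The function $f=(s+1)^{-(q+\rho)}\Delta u$ and its derivatives up to order $q+\rho$ are bounded by a constant on $\mathbb R$. By \eqref{eq:ids}, $g:=\pi(D)f=L\Delta y$. Thus $|g|\lesssim\nu$ on $(-\infty,T]$, and $g,\dots,g^{(\rho)}$ are bounded on $\mathbb R$.

Let $i=\max\{\rho-2,0\}$, so that $1-i/\rho=\gamma$. Set $f_1=(D+1)^if$ and $g_1=(D+1)^ig$. The Landau--Kolmogorov inequality gives $|g_1|\lesssim\nu^\gamma$ on $(-\infty,T]$, while $|g_1|\lesssim1$ everywhere. Apply \eqref{eq:anti} to each component of $\pi(D)f_1=g_1$, or use $f_1=g_1$ if $q=0$. For $t\le T$, this bounds $f_1,\dots,f_1^{(q)}$ by the right-hand side of \eqref{eq:dev}. The same bound therefore holds for
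\[
w=(D+1)^qf_1=(s+1)^{-\min\{\rho,2\}}\Delta u.
\]
Finally, $\zeta=(s+1)^{\min\{\rho,2\}-1}(sI-A)^{-1}Bw$. This filter is proper and stable, and $\sup_{v\ge t}\psi(v)\lesssim\psi(t)$, which proves \eqref{eq:dev}.
\end{proof}

\subsection{Upper Bounds}
\begin{lemma}[Blending]\label{l:blend}
For $\tau_0\le2h\le\tau$,
\begin{equation}\label{eq:up1}
E(\nu,\tau)\le\nu+K/h.
\end{equation}
If $\pi$ has no imaginary root, then also
\begin{equation}\label{eq:up2}
E(\nu,\tau)\le\nu+K\big(\nu^\gamma+\psi(\tau-2h)\big)/h.
\end{equation}
\end{lemma}

\begin{proof}
Consider \eqref{eq:blend} for an arbitrary request. The function $\tilde x$ is continuous, and $\tilde z\in\Z$ by convexity. The actual state is $x=\theta(\tilde x-e)$, where $e(0)=0$ and, on block $j$,
\[
\dot e=Ae+h^{-1}\Delta x_j,\qquad \Delta x_j=x_j-x_{j-1}.
\]
Since $A$ is Hurwitz and $\Z$ is bounded, $\|e\|\lesssim1/h$.

Suppose now that $\pi$ has no imaginary root. If $z_j\ne z_{j-1}$, then \eqref{eq:plan} was solvable at step $j$, and hence at step $j-1$. The two outputs then differ by at most $2\nu$ up to time $(j-1)h+\tau$. In all cases, Lemma~\ref{l:dev} gives $\Delta x_j=\dot\zeta_j+\zeta_j$ with
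\[
|\zeta_j|\lesssim\beta:=\nu^\gamma+\psi(\tau-2h)
\]
on block $j$. For an interval $[a,b]$ in that block,
\begin{multline*}
\int_a^be^{A(t-v)}\Delta x_j(v)\,dv=\big[e^{A(t-v)}\zeta_j(v)\big]_{v=a}^{v=b}\\
+\int_a^be^{A(t-v)}(A+I)\zeta_j(v)\,dv.
\end{multline*}
Sum this identity over the parts of the blocks in $[0,t]$. The boundary terms decay geometrically because $h\ge\tau_0/2$. Hence $\|e\|\lesssim\beta/h$.

Let $\bar e$ be either bound on $\|e\|$. It does not depend on the request, so one may fix $\theta=\kappa/(\kappa+\bar e)$. Then
\[
(x,u)=\theta\tilde z+(1-\theta)(-\kappa e/\bar e,\,0)\in\Z,
\]
and the governor is safe for every request. For a $\nu$-feasible request, all plans satisfy \eqref{eq:plan}. Since $2h\le\tau$, it follows that $|C\tilde x-r|\le\nu$. Moreover, $|y-C\tilde x|\lesssim1-\theta+\bar e\lesssim\bar e$.
\end{proof}

\begin{lemma}[Relay]\label{l:relay}
If $m=1$ and $\pi=1$, then $E(\nu,0)\lesssim\nu^{1/\rho}$.
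\end{lemma}

\begin{proof}
Let $\|r-y^*\|\le\nu$ with $z^*$ admissible. Set $w^*=(s+1)^{-1}u^*$ and $e=w-\theta w^*$. The filter $(s+1)/(\delta s+1)$ has gain at most $2/\delta$, and $w^*$ is Lipschitz. Therefore
\[
\hat w=(\delta s+1)^{-\rho}w^*+O(\nu\delta^{1-\rho})=w^*+O(\delta).
\]
Also, $\dot e=-e+u-\theta u^*$ is bounded. Thus there is a constant $K_1$, independent of $\eta\in[0,1]$, such that on period $j$
\begin{equation}\label{eq:K1}
|e(t)-w(t_j)+\theta\hat w(t_j)|\le K_1\delta.
\end{equation}
Since $x-\theta x^*=(s+1)(sI-A)^{-1}Be$, there is $K_2$ such that $|x-\theta x^*|\le K_2\delta$ as long as $|e|\le K_1\delta$. Enlarge $K_2$ so that admissible and candidate states move by at most $K_2\delta$ in one period, and set $\eta=4K_2\delta/\kappa$. If $\eta>1$, then $\delta\gtrsim1$ and the governor $u=0$ proves the claim. Assume $\eta\le1$.

By the choice of $\eta$, every candidate satisfies the constraints during its period. The acceptance test keeps $x(t_j)\in\X$. The governor is therefore safe for every request.

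For the request above, suppose that $|e|\le K_1\delta$ on $[0,t_j]$. During period $j$,
\[
|x(t_j)-\theta x^*(t)|\le2K_2\delta=\eta\kappa/2,
\]
so $\theta u^*(t)\in I_j$ almost everywhere. If $e(t)>K_1\delta$ under the candidate, then \eqref{eq:K1} shows that the candidate is $\min I_j$, and so $\dot e<0$. The opposite sign is symmetric. Hence $|e|\le K_1\delta$ throughout the period. It follows that $x(t_{j+1})$ is within $\eta\kappa$ of $\theta\X$, so it lies in $\X$ and the candidate is accepted. Induction gives $\|y-r\|\lesssim\delta+\eta+\nu\lesssim\delta$.
\end{proof}

\subsection{Lower Bounds}
Fix any governor with notice $\tau$, and let $\Omega\ge\nu$ be its worst override on $\nu$-feasible requests. The next three proofs construct admissible inputs $u^\pm$ whose outputs $y^\pm$ have norm at most $\nu$ on an interval $[0,T]$. The requests equal to zero on $[0,T]$ and to $y^\pm$ afterwards are $\nu$-feasible. The responses of the governor, written with subscripts, satisfy
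\begin{equation}\label{eq:pair}
u_+=u_-\ \text{on }[0,T-\tau],\qquad\|y_\pm-y^\pm\|\le2\Omega.
\end{equation}
Let $\sigma:\mathbb R\to[0,1]$ be a fixed smooth function that equals zero for $t\le0$ and one for $t\ge1$.

\begin{lemma}[Short notice]\label{l:short}
There is $c>0$ such that $E(\nu,\tau)\gtrsim\nu^{1/\rho}$ for $0\le\tau\le c\nu^{1/\rho}$.
\end{lemma}

\begin{proof}
By \eqref{eq:trivial}, it suffices to treat small $\delta=\nu^{1/\rho}$. Let $b$ be a small fixed multiple of the step response of $V$. Then $g=b(0^+)\ne0$, because $WV=1$. By \eqref{eq:d} and \eqref{eq:ids}, the multiple can be chosen so that $\pm b$ are admissible with outputs of norm at most $t^\rho$ on $[0,1]$.

For a fixed $S\in(0,1]$ chosen below, define
\[
\chi(t)=(1-t/S)^{\rho-1},\qquad J(u)=\int_0^S\chi\,g^\top u\,dt.
\]
The number $J(u)$ is a multiple of $g^\top(s^{-\rho}u)(S)$. Since $s^{-\rho}u=s^{-\rho}d^{-1}Ly$ and this filter is proper,
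\begin{equation}\label{eq:J}
|J(u)|\le K_S\sup\nolimits_{[0,S]}|y|.
\end{equation}
Let $\Phi_\pm(x)$ be the supremum of $\pm\int_\delta^S\chi g^\top u\,dt$ over the admissible continuations from state $x$ at time $\delta$. These functions are concave and of size $O(S)$ on the ball of radius $\kappa$. They are therefore Lipschitz with constant $O(S)$ on the ball of radius $\kappa/2$.

Let $u^\pm=\pm b$ on $[0,\delta]$, followed by a continuation that attains $\Phi_\pm$ to within $S\delta$. Then \eqref{eq:pair} holds with $T=\delta$. All four states at time $\delta$ are $O(\delta)$, so
\begin{multline*}
J(u^+-u_+)+J(u_--u^-)\\
\ge2\int_0^\delta\chi\,g^\top b\,dt-K\tau-KS\delta,
\end{multline*}
with $K$ independent of $S$. Choose $S$ and $c<1$ such that $K(S+c)\le|g|^2/2$. For small $\delta$, the right-hand side is at least $|g|^2\delta/2$. By \eqref{eq:pair} and \eqref{eq:J}, the left-hand side is at most $4K_S\Omega$.
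\end{proof}

\begin{lemma}[Right-half-plane zeros]\label{l:rhp}
If $\pi\ne1$ has no imaginary root, then $E(\nu,\tau)\gtrsim\tau^{k-1}e^{-\lambda\tau}$.
\end{lemma}

\begin{proof}
Let $\lambda+\ii\omega$ be a root of multiplicity $k$. For $T>\tau+1$, define
\begin{align*}
f_0(t)&=a\,t^{k-1}e^{\lambda t}\cos\big(\omega(t+\tau)\big),\\
f(t)&=\sigma(t)\,\sigma(T+1-t)\,f_0(t-T).
\end{align*}
The derivatives of $f$ up to order $q+\rho$ are $O(a)$, uniformly in $T$ and $\tau$. Hence $u^\pm=\pm u_f$ are admissible for a fixed small $a>0$. Since $\pi(D)f_0=0$, the restriction of $\pi(D)f$ to $[0,T]$ is supported in $[0,1]$ and tends uniformly to zero as $T\to\infty$. By \eqref{eq:uf}, $|y_f|\le\nu$ on $[0,T]$ for large $T$, so \eqref{eq:pair} applies.

The function $H=\F(u_+-u_-)-2f$ and its first $q$ derivatives are bounded, and \eqref{eq:F} gives $\|\pi(D)H\|\lesssim\Omega$. By \eqref{eq:anti}, $\|H\|\lesssim\Omega$. On the other hand, causality of $\F$ gives
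\[
|H(T-\tau)|=2|f_0(-\tau)|=2a\tau^{k-1}e^{-\lambda\tau}.\qedhere
\]
\end{proof}

\begin{lemma}[Imaginary zeros]\label{l:axis}
If $\pi$ has a root $\ii\omega$ of multiplicity $k_0$, then $E(\nu,\tau)\gtrsim(1+\tau)^{-k_0}$.
\end{lemma}

\begin{proof}
Write $\pi(s)=(s-\ii\omega)^{k_0}\pi_1(s)$. For an input $u$, let
\[
\ell_u=\pi_1(D)\F u,\qquad\mu_u(t)=\re\big(e^{-\ii\omega t}\ell_u(t)\big).
\]
The map $u\mapsto\ell_u$ is a stable time-invariant filter, and \eqref{eq:F} gives $\|\mu_u^{(k_0)}\|\lesssim\|y\|$.

There is a real sinusoid $f_0$ of frequency $\omega$, constant if $\omega=0$, with $\pi_1(D)f_0=ae^{\ii\omega t}$. Indeed, $\pi_1(\ii\omega)\ne0$, and $\pi_1(-\ii\omega)=0$ when $\omega\ne0$. For $T_0\ge1$ and $T=T_0+\tau$, set
\[
f(t)=\sigma(t/T_0)\,\sigma(T+1-t)\,f_0(t).
\]
For a fixed small $a>0$, the inputs $\pm u_f$ are admissible. Take $T_0$ so large that $y_f$, which is $O(1/T_0)$ on $[0,T]$, has norm at most $\nu$ there. At $T_0$, the function $\mu_{u_f}$ equals $a$ and all its derivatives vanish. After $T+1$, the input $u_f$, its state, and $\ell_{u_f}$ decay exponentially, uniformly in $T_0$ and $\tau$.

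Let $R_\pm<\infty$ be the supremum of $\pm\re\ell_u(t)$ over all admissible inputs and all times. Fix $\theta\in(0,1)$, admissible inputs $v^\pm$, and times $s_\pm$ such that $\pm\theta\re\ell_{v^\pm}(s_\pm)\ge R_\pm-a/4$. Define
\[
u^\pm(t)=\mp u_f(t)+\theta v^\pm(t-t_1+s_\pm).
\]
By the uniform decay, $t_1$ can be chosen with $t_1-T=O(1)$, $t_1-s_\pm>T+1$, and $e^{\ii\omega t_1}=1$, in such a way that $|\ell_{u_f}(t_1)|\le a/4$ and the trajectory of $u_f$ has norm at most $(1-\theta)\kappa$ after $t_1-s_\pm$. Then $u^\pm$ are admissible, \eqref{eq:pair} applies, and $\pm\mu_{u^\pm}(t_1)\ge R_\pm-a/2$.

Consider $H=(\mu_{u_+}-\mu_{u^+})-(\mu_{u_-}-\mu_{u^-})$. The responses are admissible, so $\pm\mu_{u_\pm}(t_1)\le R_\pm$ and $H(t_1)\le a$. By \eqref{eq:pair}, $H(T_0)=2a$, $H^{(i)}(T_0)=0$ for $1\le i<k_0$, and $\|H^{(k_0)}\|\lesssim\Omega$. Taylor's formula gives $a\lesssim\Omega(t_1-T_0)^{k_0}\lesssim\Omega(1+\tau)^{k_0}$.
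\end{proof}

The last lower bound shows that the exponent $2/\rho$ is not a weakness of blending. It uses a constraint set whose faces conserve a fast oscillation that is almost invisible in the output.

\begin{lemma}[Sharpness of the exponent]\label{l:sharp}
For every $\rho\ge3$, there are a four-input minimum-phase plant of relative degree $\rho$ and a set $\Z$ satisfying Assumption~\ref{as} such that $E(\nu,\tau)\gtrsim\nu^{2/\rho}/(1+\tau)$ for all $\nu\in(0,1]$ and $\tau\ge0$.
\end{lemma}

\begin{proof}
Take inputs $(u,w)\in\mathbb C\times\mathbb R^2$, outputs $(\xi,p)\in\mathbb C\times\mathbb R^2$, and
\[
(D+1)^{\rho-1}\xi=v,\qquad\dot v=u,\qquad\dot p=-p+w.
\]
This plant is controllable and has no invariant zeros. For $\delta\in\mathcal D=\{4^{-i}:i\ge1\}$, define
\[
\varphi_\delta(w)=3(1+\delta+w_2-2\sqrt\delta\,w_1),\qquad w^\delta=(\sqrt\delta,\,\delta-1).
\]
Let $\Z$ be given by
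\begin{equation}\label{eq:Zex}
|u|\le1,\qquad|v+\ii\delta u|\le\varphi_\delta(w)\quad\text{for all }\delta\in\mathcal D,
\end{equation}
and by a norm bound on all coordinates. The latter is chosen so large that it is inactive on trajectories with $|u|,|v|,|w|\le2$. This set is compact and convex, with the origin in its interior. When $w=0$, \eqref{eq:Zex} holds whenever $|u|\le1$ and $|v|\le2$. For $\delta,\delta'\in\mathcal D$,
\[
\varphi_{\delta'}(w^\delta)=3\big(\sqrt\delta-\sqrt{\delta'}\big)^2\ge|\delta-\delta'|,
\]
because distinct square roots differ by a factor of at least two. Hence \eqref{eq:Zex} also holds when $w=w^\delta$, $v=-\ii\delta u$, and $|u|\le1$.

Let $\delta$ be the largest element of $\mathcal D$ with $\delta^\rho\le\nu$, and let $T=1+\tau$. Construct two trajectories with $w=w^\delta$ on $[1,T]$ and $w=0$ elsewhere. On $[0,T]$, let
\[
\xi^\pm(t)=\pm a\delta(1+\ii/\delta)^{1-\rho}\,\sigma(t)\,e^{\ii(t-T)/\delta}.
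\]
Afterwards, apply $u^\pm=\pm1$ on $[T,T+1]$ and then zero. On $[1,T]$,
\[
v^\pm=\pm a\delta e^{\ii(t-T)/\delta}=-\ii\delta u^\pm.
\]
Both trajectories are therefore admissible for a small $a>0$ that depends only on $\rho$. They share the same $p$, denoted $p^*$, and $|\xi^\pm|\le\nu$ on $[0,T]$. Request their outputs, with $\xi^\pm$ replaced by zero on $[0,T]$. The two requests are $\nu$-feasible, and the responses coincide on $[0,1]$.

For either response, \eqref{eq:Zex} implies
\[
\Big|\frac{d}{dt}\big(e^{-\ii t/\delta}v\big)\Big|=\frac{|v+\ii\delta u|}{\delta}\le\frac{\varphi_\delta(w)}{\delta}.
\]
On $[1,T]$, $\varphi_\delta(w)$ is linear in $w-w^\delta=(D+1)(p-p^*)$, so its integral is $O((1+\tau)\Omega)$. Thus both values $v_\pm(T)$ lie within $K(1+\tau)\Omega/\delta$ of a common number $v_0$. Choose the sign for which $\pm\re v_0\le0$. Since $|u_\pm|\le1$,
\[
\pm\re(v^\pm-v_\pm)\ge a\delta-K(1+\tau)\Omega/\delta\quad\text{on }[T,T+1].
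\]
Integrate against a nonnegative smooth bump of fixed shape and unit mass in this interval. After integration by parts, the left-hand side is $O(\Omega)$, because $|\xi^\pm-\xi_\pm|\le\Omega$ there. Hence $\Omega\gtrsim\delta^2/(1+\tau)$, and $\delta\ge\nu^{1/\rho}/4$.
\end{proof}

\subsection{Main Result}
\begin{theorem}\label{t:main}
Let Assumption~\ref{as} hold, fix $\tau_0>0$, and let $\gamma=\min\{1,2/\rho\}$. The following bounds hold uniformly in $0<\nu\le1$ and $\tau\ge\tau_0$.
\begin{enumerate}
\item If the plant is minimum phase, then
\[
\nu\le E(\nu,\tau)\le\nu+K\nu^\gamma/\tau.
\]
For each $\rho\ge3$, there are such a plant and a set $\Z$ with $E(\nu,\tau)\asymp\nu+\nu^{2/\rho}/\tau$.
\item If $\pi\ne1$ has no imaginary root, then
\[
\nu+\tau^{k-1}e^{-\lambda\tau}\lesssim E(\nu,\tau)\lesssim\nu^\gamma+\tau^{k-1}e^{-\lambda\tau}.
\]
The two sides agree when $\rho\le2$.
\item If $\pi$ has an imaginary root of multiplicity $k_0$, then
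\[
\nu+\tau^{-k_0}\lesssim E(\nu,\tau)\le\nu+K/\tau.
\]
The two sides have the same order when $k_0=1$.
\item Without notice, $E(\nu,0)\gtrsim\nu^{1/\rho}$. If $m=1$ and the plant is minimum phase, then $E(\nu,0)\asymp\nu^{1/\rho}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The term $\nu$ in each lower bound comes from \eqref{eq:trivial}. Item~1 follows from \eqref{eq:up2} with $h=\tau/2$ and from Lemma~\ref{l:sharp}. Item~2 follows from Lemma~\ref{l:rhp} and from \eqref{eq:up2} with $h=\tau_0/2$, since $\psi(\tau-\tau_0)\lesssim\tau^{k-1}e^{-\lambda\tau}$. Item~3 follows from Lemma~\ref{l:axis} and from \eqref{eq:up1} with $h=\tau/2$. Item~4 combines Lemmas~\ref{l:relay} and~\ref{l:short}.
\end{proof}

The theorem determines the notice needed to stay within a constant factor of the hindsight tolerance.

\begin{corollary}\label{c:notice}
Under Assumption~\ref{as}, the following statements hold as $\nu\to0$.
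\begin{enumerate}
\item For $m=1$, $E(\nu,0)=O(\nu)$ if and only if $CB\ne0$ and the plant is minimum phase.
\item For a minimum-phase plant with $\rho\le2$, every fixed $\tau>0$ gives $E(\nu,\tau)=O(\nu)$. For each $\rho\ge3$, there is a minimum-phase example in which no fixed $\tau$ does so.
\item If $\rho\le2$ and $\pi\ne1$ has no imaginary root, then $E(\nu,\tau(\nu))=O(\nu)$ if and only if
\[
\lambda\tau(\nu)\ge\ln(1/\nu)+(k-1)\ln\ln(1/\nu)-O(1).
\]
\item If $\pi$ has a simple imaginary root, then $E(\nu,\tau(\nu))=O(\nu)$ if and only if $\liminf\nu\tau(\nu)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\pi\ne1$, items~2 and~3 of Theorem~\ref{t:main} and monotonicity in $\tau$ bound $E$ away from zero whenever $\tau$ is bounded. Together with item~4 of the theorem, this proves the first statement. It also forces $\tau(\nu)\to\infty$ in the last two statements, which then amount to $\tau^{k-1}e^{-\lambda\tau}=O(\nu)$ and $1/\tau=O(\nu)$. The second statement follows from item~1 of the theorem.
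\end{proof}

The constants above depend on the plant and on $\Z$, and they are not claimed to be uniform in the size of a network. For a particular $\Z$, the exact order with notice remains open when $\rho\ge3$ in items~1 and~2 of Theorem~\ref{t:main}, and when all imaginary roots are repeated in item~3.

\section{Application and Results}\label{s:app}
This section applies Theorem~\ref{t:main} analytically to the campus of \cite{src}, with constant ambient temperature and exact observers. In deviations from equilibrium, the comfort index and power of building $i$ satisfy
\[
\dot\varepsilon_i=a_i\varepsilon_i+b_iP_i,\qquad a_i<0,\quad b_i\ne0,\quad i=0,\dots,N.
\]
Each follower sets $\dot P_i$ by linear feedback from its consensus error and the derivative of that error. The governor sets $u=\dot P_0$. As in \cite{src}, the network is assumed to be exponentially stable when $P_0$ is held at zero.

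Suppose that the equilibrium satisfies all comfort, power, and ramp limits strictly. These limits then define a polytope $\Z$ with the origin in its interior, and no follower input is clipped on it. The feedback $u=-P_0+v$ stabilizes the system and gives $G(s)=Q(s)/(s+1)$, where $Q$ is the stable transfer function from $P_0$ to the requested signal. Assumption~\ref{as} therefore holds whenever $Q\ne0$.

\subsection{Scenario A: Leader-Power Request}
Here $Q=1$, so $\rho=1$ and $\pi=1$. Thus $E(\nu,0)\asymp\nu$. The manager may revise the request without warning, and the relay governor follows every $\nu$-feasible request to within $O(\nu)$. No fixed power band is needed.

\subsection{Scenario B: Comfort Request}
If the manager specifies the comfort level $\varepsilon_0$ that the followers track, then $Q=b_0/(s-a_0)$. The matching condition fails, with $\rho=2$ and $\pi=1$. Hence
\[
E(\nu,0)\asymp\sqrt\nu,\qquad E(\nu,\tau)\asymp\nu\quad\text{for each fixed }\tau>0.
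\]
An unannounced revision has a square-root cost, and any fixed warning time removes it.

\subsection{Scenario C: Total-Power Request}
For $y=\sum_iP_i$, one has $Q(\infty)=1$ and $\rho=1$, so the zeros of $Q$ decide the outcome. In \cite{src}, a total reduction is converted into a leader target through the static gain $Q(0)$. The following example shows that an accurate dynamic conversion may need long notice.

Consider a directed chain of $N+1$ identical buildings with $a_i=-1$~h$^{-1}$. Let the gains follow the pole-placement rule of \cite{src}, with a double pole at $-6$~h$^{-1}$. Then
\[
Q(s)=\sum_{i=0}^N\Big(\frac{11s+36}{(s+6)^2}\Big)^i.
\]
Its zeros are the roots of
\begin{equation}\label{eq:ring}
s^2+s+(1-e^{\ii\phi})(11s+36),
\end{equation}
where $e^{\ii\phi}$ ranges over the $(N+1)$th roots of unity other than $1$. A quadratic $s^2+(\alpha_1+\ii\beta_1)s+\alpha_0+\ii\beta_0$ with $\alpha_1>0$ is Hurwitz if and only if
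\[
\alpha_1^2\alpha_0+\alpha_1\beta_1\beta_0-\beta_0^2>0,
\]
and it has an imaginary root exactly when this expression vanishes. For \eqref{eq:ring}, the expression equals
\[
36(1-\cos\phi)(240-289\cos\phi).
\]
It never vanishes, because $2\cos\phi$ is an algebraic integer and $480/289$ is not. Each quadratic has at most one root in the right half-plane, and distinct quadratics share no root, so all such zeros are simple. Finally,
\[
\cos(360^\circ/10)<240/289<\cos(360^\circ/11).
\]

A chain of at most ten buildings therefore has $E(\nu,0)\asymp\nu$. With eleven or more buildings, $E(\nu,\tau)\asymp\nu+e^{-\lambda\tau}$ for $\tau\ge\tau_0$, and no finite notice makes the override vanish with $\nu$. For eleven buildings, \eqref{eq:ring} gives $\lambda\approx0.094$~h$^{-1}$, so halving the exponential term takes about $7.4$~h of additional notice. This occurs although every follower loop has its poles at $-6$~h$^{-1}$.

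\section{Conclusion}\label{s:end}
This paper bounded the override that safety forces on a human supervisor of a stabilizable, left-invertible linear plant with convex constraints, for a known feasibility tolerance. For minimum-phase plants, any fixed notice gives the exponent $\min\{1,2/\rho\}$, which is optimal over the class, whereas no governor without notice exceeds $1/\rho$. An override proportional to the tolerance requires logarithmic notice for right-half-plane zeros and inverse-linear notice for simple imaginary zeros. The first amount suffices when $\rho\le2$ and no zero is imaginary, and the second always suffices. In a campus under comfort consensus, the notice requirement depends on which signal the manager commands and on the network. Model errors, disturbances, and the accuracy of requests outside the tolerance were not addressed.

\end{document}
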